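# Looking Past the Softmax: The Recomputation Overhead of Polynomial-Time LAMP

Claude

*Autonomous unpublished manuscript*

## Abstract

Look-ahead mixed precision (LAMP) evaluates a composition $f(g(x))$ by accurately recomputing a smallest set of components of $g(x)$ that brings a condition number of $f$ below a threshold $\tau$. This selection problem is easy for several elementary nonlinearities. We study what polynomial time can achieve for general $f$ when the threshold may be exceeded by a fixed factor $\beta>1$.

For the $\ell_2$-based objective and $\beta<\sqrt2$, the answer is governed by $\Lambda=\beta^4/(4(\beta^2-1))$. Let $k$ be the optimal number of recomputations, and let $d\le k$ count the singular values of the scaled Jacobian above $\tau$. We give a deterministic algorithm that selects at most $(\Lambda+1)k$ components, and at most $(1+t)\Lambda k+d/t$ for a prescribed $t>0$. Unless P = NP, the coefficient $\Lambda$ cannot be lowered, even if an arbitrary polynomial in $d$ is added. Under the same assumption, the best factor for the componentwise objective is exactly $\beta/(\beta-1)$. These worst-case lower bounds already hold for a single attention head of unbounded dimension, once the look-ahead includes the value matrix.

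## 1 Introduction

Low-precision arithmetic makes transformer inference cheaper, but the operators that follow a matrix product amplify its rounding errors unevenly. Budzinskiy et al. [1], generalizing a method for activation functions [3], exploit this in the LAMP framework. An intermediate vector is computed in low precision, and a sparse subset of its components is then recomputed. The subset solves an optimization problem that involves the Jacobian of the next function.

The problem is solved in closed form in [1] for activation functions and for softmax with the $\ell_1$-based objective. For RMS normalization it is solved up to one index. The follow-up work [2] treats online softmax. In each case, the look-ahead ends after one elementary nonlinearity. A longer horizon would reflect the final error better, and [1] sets this option aside as computationally demanding.

We quantify how far the selection step can be extended. Since the threshold is a tuning parameter, hardness of meeting it exactly would say little. We therefore allow it to be exceeded by a factor $\beta$, the *slack*, and ask how many extra recomputations an efficient algorithm then needs. The answers are summarized in Subsection 1.2.

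### 1.1 Column selection under norm constraints

The $\ell_2$-based LAMP problem asks for the fewest columns whose deletion brings the spectral norm of an $m\times n$ matrix below a threshold. The Kashin–Tzafriri theorem and its algorithmic version [6] produce large submatrices of small norm, without comparing the number of deletions with the optimum. Minimizing the norm over a prescribed number of columns is NP-hard [4], and remains so within factors below $2/\sqrt3$ [5]. These hardness results do not address algorithms that may delete a constant factor more columns.

Two general methods give upper bounds. Thresholding a convex relaxation in the manner of [7] deletes $\beta^2/(\beta^2-1)$ times the optimal number $k$ of columns (Subsection 2.2). Related relaxations and filters remove outliers in robust statistics [8]. Spectral rounding [9, 10] needs no slack and deletes $(1+t)k+O(m/t)$ columns, which is effective when $m\ll k$. We know of no earlier dimension-free factor that improves on thresholding for $\beta$ near one.

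Our algorithm combines a resolvent potential, in the spirit of the barrier method [11], with coordinatewise moves as in pipage rounding [12]. Its relaxation uses a part of the first Sherali–Adams lift [13]. Our main lower bounds start from a theorem of Guruswami and Lee [14], and the spectral one uses the BCH characters familiar from [15].

### 1.2 Results, limitations, and open questions

All lower bounds below assume P ≠ NP and a fixed slack.

**A sharp coefficient:** For the $\ell_2$-based objective and $1<\beta<\sqrt2$, put
$$\Lambda=\frac{\beta^4}{4(\beta^2-1)}.$$
Suppose that an additive polynomial in the number $d$ of singular values above the threshold is allowed. Then the infimum of the achievable coefficients of $k$ is exactly $\Lambda$ (Theorems 2.2 and 3.3). With no additive term, the best factor lies in $[\Lambda,\Lambda+1]$. It therefore equals $\frac1{8(\beta-1)}+O(1)$ as $\beta\to1$, a quarter of what thresholding gives.

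**The other objectives of [1]:** The best factor is $\beta/(\beta-1)$ for the componentwise and $\ell_\infty$-based objectives. The $\ell_1$-based problem is exactly solvable for every Jacobian. For the remaining $p$, known hardness of matrix norms excludes every finite factor (Proposition 3.4).

| Slack $\beta$ | $\ell_2$: lower bound | $\ell_2$: our algorithm | $\ell_2$: thresholding | Componentwise: exact |
|---|---|---|---|---|
| 1.01 | 12.94 | 13.94 | 50.75 | 101 |
| 1.05 | 2.96 | 3.96 | 10.76 | 21 |
| 1.10 | 1.74 | 2.74 | 5.76 | 11 |

*Table 1: Worst-case ratio of selected to optimal recomputations, rounded to two decimals.*

**One more operator suffices:** The lower bounds hold for $f(y)=V\operatorname{softmax}(y)$ with all logits equal (Section 4). The upper bounds hold for any function whose computed Jacobian is supplied, including the whole tail of a network.

**Limitations:** Our results concern the first-order objectives of [1], not measured rounding errors. The hard instances have growing head dimension, and we do not claim that trained models resemble them. Our algorithm solves a semidefinite program, so it is suited to offline benchmarking rather than to inference kernels.

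**Open question:** We do not locate the best purely multiplicative factor inside $[\Lambda,\Lambda+1]$.

## 2 Approximate solution of the LAMP problem

### 2.1 Setting

Let $f:\mathbb R^n\to\mathbb R^m$, and let $\hat y$ be its low-precision input. Following [1], put
$$K=J_f(\hat y)\operatorname{diag}(\hat y),\qquad M=\operatorname{diag}(f(\hat y))^{-1}K.$$
A vector $q\in\{0,1\}^n$ marks the recomputed components. Every objective of [1] has the form
$$\kappa(q)=\|A(I-\operatorname{diag}(q))\|_{p,p},$$
where $\|\cdot\|_{p,p}$ is the operator norm on $\ell_p$. The *$\ell_p$-based* objective has $A=K/\|f(\hat y)\|_p$. The *componentwise* objective has $A=M$ and $p=\infty$. The LAMP problem is
$$k(\tau)=\min\{\|q\|_0:\ \kappa(q)\le\tau\}.\tag{1}$$

The input consists of a rational matrix $A$ with columns $a_1,\dots,a_n$ and a rational $\tau>0$. We fix $\beta>1$ with $\beta^2$ rational. A *selector with slack $\beta$* is a deterministic polynomial-time algorithm that always returns $q$ with $\kappa(q)\le\beta\tau$. We compare $\|q\|_0$ with $k=k(\tau)$.

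For the rest of this section, we consider the $\ell_2$-based objective and scale $A$ so that $\tau=1$. Let $d$ be the number of singular values of $A$ above $\tau$. Interlacing gives $d\le k$. We assume $\beta\le\sqrt2$ and write
$$\lambda=\beta^2,\qquad \eta=\lambda-1,\qquad \Lambda=\frac{\lambda^2}{4\eta}\ge1,\qquad \varphi(\theta)=\lambda-\frac{\eta}{\theta}.$$
The inequality of arithmetic and geometric means gives
$$\varphi(\theta)\le\Lambda\theta\quad(\theta>0),\qquad\text{with equality at }\theta=2\eta/\lambda.\tag{2}$$
The function $\varphi$ will appear in both the upper and the lower bound.

### 2.2 Baseline selection

Let $P=AA^\top-I$. A binary vector $x$ satisfies $\kappa(x)\le1$ if and only if
$$\sum_j x_ja_ja_j^\top\succeq P.\tag{3}$$
Now let $x\in[0,1]^n$ satisfy (3), and select the indices with $x_j>\eta/\lambda$. There are at most $(\lambda/\eta)\sum_jx_j$ of them. Every other index has $1\le\lambda(1-x_j)$, so the remaining matrix has squared norm at most $\lambda$. Minimizing $\sum_j x_j$ gives the factor $\beta^2/(\beta^2-1)$.

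### 2.3 Refined selection

We change both the rounding and the relaxation. Put $w_0=\eta/\lambda$, so that $\varphi$ increases from $0$ to $1$ on $[w_0,1]$. Call $w\in[w_0,1]^n$ *admissible* if
$$C(w)=I-\sum_j(1-w_j)a_ja_j^\top\succ0.$$
For admissible $w$, define
$$\gamma_j=w_j\,a_j^\top C(w)^{-1}a_j,\qquad \Psi(w)=\sum_j\varphi(w_j)\big[w_j+(1-w_j)\gamma_j\big].$$

**Proposition 2.1.** *Given a rational admissible $w$, one can find in polynomial time a vector $q\in\{0,1\}^n$ with $\kappa(q)<\beta$ and $\|q\|_0\le\Psi(w)$.*

*Proof.* See Appendix A.1. ∎

Thus an index costs at most $\varphi(w_j)$ whenever $\gamma_j\le1$. To control the numbers $\gamma_j$, we add the convex constraints
$$\sum_{j\ne i}\min\{x_j,1-x_i\}\,a_ja_j^\top\succeq(1-x_i)P,\qquad 1\le i\le n.\tag{4}$$
Every binary solution of (3) satisfies them: the $i$th constraint is (3) when $x_i=0$, and is trivial when $x_i=1$.

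From a solution $x$ and a parameter $t>0$, we form two starting points:
$$w_j=\max\{w_0,\min\{1,(1+t)x_j\}\},\tag{5}$$
$$w_j=\begin{cases}1,&x_j>1/(\Lambda+1),\\ \max\{w_0,(1+1/\Lambda)x_j\},&\text{otherwise.}\end{cases}\tag{6}$$

> **Algorithm 1: LAMP selection with slack**
>
> **Input:** matrix $A$ scaled to $\tau=1$, slack $\beta$, parameter $t$.
> **Output:** components to recompute.
>
> 1. Select and remove all columns of norm greater than one.
> 2. Nearly minimize $\sum_jx_j$ over $x\in[0,1]^n$ subject to (3) and (4).
> 3. Start from (5). For $j=1,\dots,n$, move $w_j$ to $w_0$ or to $1$, taking an admissible option with the smallest $\Psi$.
> 4. Repeat Step 3 starting from (6).
> 5. In the run that ends with fewer ones, select the indices with $w_j=1$.

**Theorem 2.2.** *Let $1<\beta\le\sqrt2$ and let $t>0$ be rational. For the $\ell_2$-based objective, Algorithm 1 is a selector with slack $\beta$, and its output satisfies*
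$$\|q\|_0\le\min\Big\{(\Lambda+1)k,\ \ (1+t)\Lambda k+\frac dt\Big\}.$$

*Proof.* See Appendix A.2. ∎

The factor $\Lambda+1$ is strictly smaller than the baseline for every $\beta<\sqrt2$. At $\beta=\sqrt2$ we have $\Lambda=1$. Half a bit of slack in the error bound thus suffices for a nearly optimal count when $d\ll k$.

## 3 Limits of polynomial-time selection

### 3.1 Hard hypergraphs

We use the following published result.

**Theorem 3.1** (Guruswami and Lee [14]). *Fix integers $Q,L\ge2$ and $\epsilon>0$. Given a $QL$-uniform hypergraph $(\mathcal V,\mathcal E)$, it is NP-hard to distinguish between two cases:*

- *Yes: the vertices can be colored with $L$ colors so that each edge has at least $Q-1$ vertices of every color.*
- *No: every set of at least $\epsilon|\mathcal V|$ vertices contains an edge.*

Let $\theta=a/L\in(0,1)$ with $a$ an integer, take $Q\ge1/\epsilon$, and denote the edge size by $h=QL$. In the Yes case, let $U$ be the union of the $a$ smallest color classes. Each edge has at most $h-a(Q-1)$ vertices outside $U$. Hence
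$$|U|\le\theta|\mathcal V|,\qquad |e\setminus U|\le(1-\theta+\epsilon)h\quad\text{for all }e\in\mathcal E.\tag{7}$$

### 3.2 The $\ell_2$-based objective

**Proposition 3.2.** *Fix $1<\beta<\sqrt2$, a rational $\theta\in(0,1)$, and constants $\varepsilon,c>0$. Consider rational matrices $A$ with $n$ columns such that $A\mathbf 1=0$ and $c\,d^{\,c}\le\varepsilon n$, where $d$ counts the singular values above one. For the $\ell_2$-based objective, it is NP-hard to distinguish between*
$$k(1)\le\theta n\qquad\text{and}\qquad k(\beta)\ge(\varphi(\theta)-\varepsilon)\,n.$$

*Proof.* See Appendix A.3. ∎

For example, take $\theta=0.01$ and $\beta=1.0025$, so that $\varphi(\theta)>0.504$. Even when recomputing 1% of the components meets the threshold, it is NP-hard to come within 0.25% of the threshold by recomputing half of them.

The idea behind the construction is as follows. Almost all squared singular values equal one, and a few reach about $1+\theta/(1-\theta)$ or more. Deleting the columns associated with the hidden set $U$ removes the excess. In the No case, keeping a fraction $\rho$ of the columns leaves an excess of at least about $\rho\,\theta/(1-\theta)$. This is at most $\eta$ exactly when $1-\rho\ge\varphi(\theta)$.

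**Theorem 3.3.** *Fix $1<\beta<\sqrt2$, $0<\alpha<\Lambda$ and $c>0$. Unless P = NP, no selector with slack $\beta$ for the $\ell_2$-based objective guarantees $\|q\|_0\le\alpha k+c\,d^{\,c}$, even on matrices with $A\mathbf 1=0$.*

*Proof.* Apply Proposition 3.2 with $\theta=2\eta/\lambda<1$ and $2\varepsilon<(\Lambda-\alpha)\theta$. In the first case, such a selector returns at most $(\alpha\theta+\varepsilon)n$ indices. In the second, it must return at least $(\Lambda\theta-\varepsilon)n$ by (2). It therefore distinguishes the cases. ∎

### 3.3 The remaining objectives

**Proposition 3.4.** *Fix $\beta>1$.*

1. *The $\ell_1$-based problem is solvable exactly in polynomial time.*
2. *For the componentwise and $\ell_\infty$-based objectives, some selector with slack $\beta$ guarantees $\|q\|_0\le\frac{\beta}{\beta-1}k$. Unless P = NP, none guarantees a smaller constant factor.*
3. *Let $1<p<\infty$ and $p\ne2$. Unless P = NP, no selector with slack $\beta$ for the $\ell_p$-based objective guarantees any finite factor.*

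*The lower bounds hold for matrices with $A\mathbf 1=0$.*

*Proof.* See Appendix A.4. ∎

The gain of Theorem 2.2 relies on recomputing components individually. If they must be recomputed in prescribed blocks of unbounded size, then the baseline factor $\beta^2/(\beta^2-1)$ cannot be lowered unless P = NP. We show this at the end of Appendix A.4.

## 4 Application to attention

For one query, an attention head maps its logits $y$ to
$$f(y)=V\operatorname{softmax}(y),\qquad V\in\mathbb R^{m\times n}.$$
The rule of [1] for recomputing logits looks ahead to the softmax only. The next statement shows that including $V$ already produces all of our hard instances.

**Proposition 4.1.** *Let $A\in\mathbb Q^{m\times n}$ satisfy $A\mathbf 1=0$, and put $V=nA+\mathbf 1\mathbf 1^\top$. At $\hat y=\mathbf 1$, we have $f(\hat y)=\mathbf 1$ and $K=M=A$. Consequently, the lower bounds of Theorem 3.3 and Proposition 3.4 hold for a single attention head with equal logits, whose rational value matrix is part of the input.*

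*Proof.* See Appendix A.5. ∎

Appending zero columns to $A$ changes neither $k$ nor $d$. The lower bounds thus persist when the optimal recomputation rate is below any fixed percentage, and when $m$ is at most any fixed positive power of the context length $n$.

## A Proofs

### A.1 Proof of Proposition 2.1

Write $r_{ij}=a_i^\top C(w)^{-1}a_j$. Then
$$\Psi(w)=\sum_i(\lambda w_i-\eta)\big(1+(1-w_i)r_{ii}\big),$$
which is nonnegative at every admissible point. We show that any one coordinate can be moved to an endpoint of $[w_0,1]$ without losing admissibility or increasing $\Psi$.

Fix $j$ and replace $w_j$ by $w_j-\delta$, where $w_j-1\le\delta\le w_j-w_0$. The matrix $C$ becomes $C-\delta a_ja_j^\top$, which is positive definite exactly when $\delta r_{jj}<1$. On this range,
$$s=\frac{\delta}{1-\delta r_{jj}}$$
has the sign of $\delta$. By the Sherman–Morrison formula, $r_{ii}$ becomes $r_{ii}+s\,r_{ij}^2$. Hence every term of $\Psi$ with $i\ne j$ is affine in $s$.

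The number $r_{jj}$ becomes $r_{jj}/(1-\delta r_{jj})$, so the $j$th term becomes
$$\big(1+(1-w_j)r_{jj}\big)\frac{\lambda w_j-\eta-\lambda\delta}{1-\delta r_{jj}}
=\big(1+(1-w_j)r_{jj}\big)\big[(\lambda w_j-\eta)(1+s\,r_{jj})-\lambda s\big].$$
This is also affine in $s$. The new potential therefore equals $\Psi(w)+\sigma s$, where $\sigma$ does not depend on $\delta$.

If $\sigma\ge0$, take $\delta=w_j-1\le0$. The new point is admissible and the potential does not increase.

If $\sigma<0$, take $\delta=w_j-w_0\ge0$. Suppose this point were not admissible. Then $r_{jj}>0$ and $1/r_{jj}\le w_j-w_0$. As $\delta$ increases to $1/r_{jj}$, the points remain admissible while $s\to+\infty$. The potential would tend to $-\infty$, contradicting its nonnegativity. So the new point is admissible, and again the potential does not increase.

After $n$ moves, $w\in\{w_0,1\}^n$. Let $q$ indicate the coordinates equal to one. The final potential is $\|q\|_0$. Since $1-w_0=1/\lambda$, admissibility states that $\sum_{j:q_j=0}a_ja_j^\top\prec\lambda I$, that is, $\kappa(q)<\beta$. Each coordinate always equals its initial value or an endpoint, so exact rational arithmetic takes polynomial time. ∎

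### A.2 Proof of Theorem 2.2

**Preprocessing.** Every feasible vector in (1) selects all columns of norm greater than one. Removing them lowers $k$ by their number and does not increase $d$. Both coefficients of $k$ in the theorem are at least one, so we may assume $\|a_j\|_2\le1$ for all $j$.

**Solving the relaxation.** The feasible set of (3) and (4) in $[0,1]^n$ is convex. It contains the cube $[1-\frac1{2n},1]^n$: there (3) follows from $\sum_j(1-x_j)\le1$, and (4) reduces to $(1-x_i)(I-a_ia_i^\top)\succeq0$.

A violated constraint yields a separating hyperplane. To obtain it, evaluate the quadratic form at a violating vector and replace each minimum by its active branch. The ellipsoid method [17] therefore finds a rational feasible $x$ with $\sum_jx_j\le k+\epsilon$, in time polynomial in the input size and $\log(1/\epsilon)$.

**Admissibility.** Let $w$ be given by (5) or (6). It lies in $[w_0,1]^n$; for (6) this uses $\Lambda\ge1$. Put $J=\{j:w_j<1\}$. We have $w_j>x_j$ on $J$, so there is $\mu\in(0,1)$ with $1-w_j\le\mu(1-x_j)$ for all $j$. By (3), $C=C(w)\succeq(1-\mu)I\succ0$.

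The bracket in the definition of $\Psi$ equals $1+(1-w_j)(\gamma_j-1)$, and $0\le\varphi(w_j)\le1$. Hence
$$\Psi(w)\le\sum_j\varphi(w_j)+\sum_{j\in J}(\gamma_j-1)_+.\tag{8}$$

**Starting point (6).** We claim that $\varphi(w_j)\le(\Lambda+1)x_j$ for each $j$. This is clear if $x_j>1/(\Lambda+1)$ or $w_j=w_0$. Otherwise $w_j=(1+1/\Lambda)x_j$, and the claim follows from (2).

Let $i\in J$. Then $x_i\le1/(\Lambda+1)$, so $1/(1-x_i)\le1+1/\Lambda$. Consequently,
$$\min\Big\{\frac{x_j}{1-x_i},1\Big\}\le w_j\qquad\text{for all }j.$$
Dividing (4) by $1-x_i$ gives $\sum_{j\ne i}w_ja_ja_j^\top\succeq P$. Since $C=\sum_jw_ja_ja_j^\top-P$, this says $C\succeq w_ia_ia_i^\top$, or equivalently $\gamma_i\le1$. The second sum in (8) vanishes, and
$$\Psi(w)\le(\Lambda+1)(k+\epsilon).$$

**Starting point (5).** Either $w_j=w_0$ or $w_j\le(1+t)x_j$. In both cases $\varphi(w_j)\le(1+t)\Lambda x_j$, by (2).

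To bound the second sum in (8), put
$$P_J=\sum_{j\in J}a_ja_j^\top-I,\qquad W=\sum_{j\in J}w_ja_ja_j^\top,$$
so that $C=W-P_J$. As $P_J\preceq P$, the matrix $P_J$ has at most $d$ positive eigenvalues. Constraint (3) implies $\sum_{j\in J}(1-x_j)a_ja_j^\top\preceq I$, that is, $\sum_{j\in J}x_ja_ja_j^\top\succeq P_J$. Since $w_j\ge(1+t)x_j$ on $J$, we get $W\succeq(1+t)P_J$ and hence $C\succeq tP_J$.

It follows that
$$C^{-1/2}WC^{-1/2}=I+C^{-1/2}P_JC^{-1/2}$$
has at most $d$ eigenvalues above one, and none above $1+1/t$. The Gram matrix $\Gamma$ of the vectors $\sqrt{w_j}\,C^{-1/2}a_j$, $j\in J$, has the same nonzero eigenvalues. Its diagonal entries are the $\gamma_j$. Let $(\Gamma-I)_+$ be the positive part of $\Gamma-I$. It dominates both $\Gamma-I$ and $0$, so
$$\sum_{j\in J}(\gamma_j-1)_+\le\operatorname{tr}(\Gamma-I)_+\le d/t.$$
Thus $\Psi(w)\le(1+t)\Lambda(k+\epsilon)+d/t$.

**Conclusion.** Apply Proposition 2.1 to both starting points. Let $D$ be a common denominator of $\Lambda$, $(1+t)\Lambda$ and $1/t$. Choose $\epsilon$ so that it contributes less than $1/D$ to either bound. Because $\|q\|_0$ is an integer, the bounds then hold with $\epsilon=0$. ∎

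### A.3 Proof of Proposition 3.2

Take a small constant $\epsilon\in(0,\theta/2)$, to be fixed at the end, and put $\omega=1-\theta+\epsilon$. Let $(\mathcal V,\mathcal E)$ be an $h$-uniform instance from Subsection 3.1. Set $N=\lceil2/\epsilon\rceil$ and choose a rational $s>0$ with
$$\frac{1-\epsilon}{\omega h}\le s^2\le\frac1{\omega h}.$$

**Characters.** Let $b$ be the least positive integer with $2^b>N|\mathcal E|$ and $\varepsilon4^b\ge c\,(N|\mathcal E|)^c$. Then $T=4^b$ is polynomial in the size of the hypergraph. Identify the field $\mathbb F$ of order $2^b$ with $\mathbb F_2^b$ as a vector space. For $\ell\in\mathbb F$, define $u_\ell\in\mathbb Q^T$ by
$$u_\ell(\sigma)=2^{-b}(-1)^{\langle\sigma,(\ell,\ell^3)\rangle},\qquad\sigma\in\mathbb F_2^{2b}.$$
These vectors are orthonormal, and $u_0$ is constant. Let $\Pi=\sum_{\ell\in\mathbb F}u_\ell u_\ell^\top$.

Let $D$ be any diagonal $0/1$ matrix of order $T$, with trace $\rho T$. We claim that
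$$u_\ell^\top Du_\ell=\rho,\qquad\sum_{\ell}\sum_{\ell'\ne\ell}(u_{\ell'}^\top Du_\ell)^2\le2\rho.\tag{9}$$
The first identity is immediate. For the second, $u_{\ell'}^\top Du_\ell$ is the Fourier coefficient of the diagonal of $D$ at the frequency $(\ell+\ell',\ell^3+\ell'^3)$. In characteristic two,
$$\ell^3+\ell'^3=(\ell+\ell')^3+\ell\ell'(\ell+\ell').$$
For $\ell\ne\ell'$, the frequency therefore determines the sum and the product of $\ell$ and $\ell'$, and hence the unordered pair. Each frequency occurs at most twice in (9), and Parseval's identity proves the claim.

**The matrix.** Assign to the edges pairwise disjoint sets $\mathcal L_e\subset\mathbb F\setminus\{0\}$ of size $N$. Give each vertex $T$ columns, so that $n=T|\mathcal V|$. For $\xi=(\xi_v)_{v\in\mathcal V}$ with $\xi_v\in\mathbb R^T$, let $A\xi$ consist of the vectors $(I-\Pi)\xi_v$ for $v\in\mathcal V$, followed by the numbers $s\sum_{v\in e}u_\ell^\top\xi_v$ for $e\in\mathcal E$ and $\ell\in\mathcal L_e$. Then
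$$\|A\xi\|^2=\|\xi\|^2-\sum_v\|\Pi\xi_v\|^2+s^2\sum_e\sum_{\ell\in\mathcal L_e}\Big(\sum_{v\in e}u_\ell^\top\xi_v\Big)^2.\tag{10}$$

The matrix $A$ is rational and computable in polynomial time. The last quadratic form in (10) has rank at most $N|\mathcal E|$. Hence $d\le N|\mathcal E|$ and $c\,d^{\,c}\le\varepsilon n$. Constant vectors lie in the range of $\Pi$ and are orthogonal to $u_\ell$ for $\ell\ne0$, so $A\mathbf 1=0$.

**Yes case.** Select all columns of the vertices in the set $U$ from (7). There are at most $\theta n$ of them. If $\xi_v=0$ for $v\in U$, then (7) and the Cauchy–Schwarz inequality give
$$s^2\Big(\sum_{v\in e}u_\ell^\top\xi_v\Big)^2\le s^2\omega h\sum_{v\in e}(u_\ell^\top\xi_v)^2\le\sum_{v\in e}(u_\ell^\top\xi_v)^2.$$
The sets $\mathcal L_e$ are disjoint, so the last term of (10) is at most $\sum_v\|\Pi\xi_v\|^2$. Thus $\|A\xi\|\le\|\xi\|$, and $k(1)\le\theta n$.

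**No case.** Let $q$ be any selection with $\kappa(q)\le\beta$. Let $D_v$ be the diagonal indicator of the unselected columns of vertex $v$, and let $\rho_v T$ be its trace.

Consider an edge $e$ with $\rho=\min_{v\in e}\rho_v>0$. For each $\ell\in\mathcal L_e$, define a vector supported on the unselected columns:
$$\xi^\ell_v=\begin{cases}D_vu_\ell/\rho_v,&v\in e,\\0,&v\notin e.\end{cases}$$
By (9), $u_\ell^\top\xi_v^\ell=1$ for $v\in e$, and
$$\|\xi^\ell\|^2=Z:=\sum_{v\in e}\frac1{\rho_v}\le\frac h\rho.$$
The second part of (9) gives
$$\sum_{\ell\in\mathcal L_e}\sum_{v\in e}\big(\|\Pi\xi_v^\ell\|^2-1\big)\le\sum_{v\in e}\frac{2\rho_v}{\rho_v^2}=2Z.$$
Since $N\ge2/\epsilon$, some $\ell\in\mathcal L_e$ satisfies $\sum_v\|\Pi\xi_v^\ell\|^2\le h+\epsilon Z$.

Insert this vector into (10), keeping only the term $(e,\ell)$ of the last sum:
$$\lambda Z\ge\|A\xi^\ell\|^2\ge(1-\epsilon)Z-h+s^2h^2.$$
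Hence $(\eta+\epsilon)Z\ge h(s^2h-1)$. Together with $Z\le h/\rho$, this yields
$$\rho\le\rho_*:=\frac{\eta+\epsilon}{(1-\epsilon)/\omega-1},$$
where the denominator is positive because $\epsilon<\theta/2$.

The set $\{v:\rho_v>\rho_*\}$ therefore contains no edge, so it has fewer than $\epsilon|\mathcal V|$ elements. At most $(\rho_*+\epsilon)n$ columns are unselected, and $k(\beta)\ge(1-\rho_*-\epsilon)n$. As $\epsilon\to0$,
$$1-\rho_*-\epsilon\ \longrightarrow\ 1-\frac{\eta(1-\theta)}{\theta}=\varphi(\theta).$$
A sufficiently small $\epsilon$, depending only on $\beta$, $\theta$ and $\varepsilon$, completes the proof. ∎

### A.4 Proof of Proposition 3.4

**Part 1.** Here $\kappa(q)=\max_{j:q_j=0}\|a_j\|_1$. The optimum selects exactly the columns with $\|a_j\|_1>\tau$, as in the softmax case of [1].

**Part 2.** Here $\kappa(q)=\max_i\sum_j|A_{ij}|(1-q_j)$. Solve the linear relaxation of (1), obtaining $x\in[0,1]^n$, and select the indices with $x_j>1-1/\beta$. There are at most $\frac\beta{\beta-1}k$ of them. Every other index satisfies $1\le\beta(1-x_j)$, so $\kappa(q)\le\beta\tau$.

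For the lower bound, let $1\le\alpha<\beta/(\beta-1)$. Choose a rational $\theta$ with $1-1/\beta<\theta<1/\alpha$. Then choose a rational $\epsilon>0$ with
$$\beta(1-\theta+\epsilon)<1,\qquad\alpha\theta<1-2\epsilon.$$
Let $B$ be the edge–vertex incidence matrix of an instance from Subsection 3.1. Put $A=[\,B\ \ {-h\mathbf 1}\,]$ and $\tau=(1-\theta+\epsilon)h$. Then $A\mathbf 1=0$.

In the Yes case, selecting $U$ and the last column shows that $k\le\theta|\mathcal V|+1$. In the No case, $\kappa(q)\le\beta\tau<h$ forces the unselected vertices to contain no edge, so $\|q\|_0>(1-\epsilon)|\mathcal V|$. A selector with factor $\alpha$ distinguishes the cases whenever $|\mathcal V|\ge\alpha/\epsilon$. Smaller instances can be decided by enumeration.

**Part 3.** For fixed $1<p<\infty$ with $p\ne2$, approximating $\|B\|_{p,p}$ within any constant factor is NP-hard [16]. The matrix $A=[\,B\ \ {-B}\,]$ has $A\mathbf 1=0$ and $\|B\|_{p,p}\le\|A\|_{p,p}\le2\|B\|_{p,p}$.

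A selector with a finite factor must return $q=0$ if $\|A\|_{p,p}\le\tau$. It cannot return $q=0$ if $\|A\|_{p,p}>\beta\tau$. Running it with $\tau$ ranging over polynomially many powers of two approximates $\|B\|_{p,p}$ within a constant factor. ∎

**Blockwise recomputation.** Give each vertex $v$ a block consisting of the standard basis vectors of $\mathbb R^{\mathcal E}$ indexed by the edges containing $v$. Pad the blocks with zero columns to a common size. The squared spectral norm of the unselected blocks equals the largest number of unselected vertices in an edge.

Choose $\theta$ and $\epsilon$ as in Part 2 with $\beta^2$ in place of $\beta$, and take a rational $\tau$ with $(1-\theta+\epsilon)h\le\tau^2<h/\beta^2$. The Yes case needs at most $\theta|\mathcal V|$ blocks. The No case needs more than $(1-\epsilon)|\mathcal V|$ blocks even with slack $\beta$. This excludes every factor below $\beta^2/(\beta^2-1)$, relative to the blockwise optimum, unless P = NP.

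### A.5 Proof of Proposition 4.1

At $\hat y=\mathbf 1$, the softmax equals $\mathbf 1/n$ and its Jacobian is $I/n-\mathbf 1\mathbf 1^\top/n^2$. Since $V\mathbf 1=n\mathbf 1$, we obtain $f(\hat y)=\mathbf 1$ and
$$K=M=\frac1n\big(V-\mathbf 1\mathbf 1^\top\big)=A.$$
The componentwise and $\ell_\infty$-based objectives of this head are thus those of $A$. The other $\ell_p$-based objectives carry the additional factor $m^{-1/p}$.

For $p=2$, first append zero rows to $A$ so that $m$ is a perfect square, and divide the threshold by $\sqrt m$. This preserves $k$, $d$ and rationality. In Part 3 of Proposition 3.4, the known factor $m^{-1/p}$ only rescales the norm being approximated. ∎
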